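\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Tight Lower Bounds for Proximity-Scaling\\
in the Bike-Dock Reallocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic algorithms for the dock re-allocation problem with $n$
stations, $U$ docks, and multimodular costs given by an evaluation oracle.
Shioura (2024) proved a linear proximity bound for this problem and used it to
speed up a scaling algorithm. We determine the limits of this approach. Even if
the problem scaled by two is known completely, solving the unscaled problem with
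$k$ batches of evaluations requires $\Omega(n^{1+1/(2^k-1)})$ evaluations, and
this is tight for every $k$. For $U\ge n$, the whole problem has time complexity
$\Theta(n\log(2+U/n))$, which improves on the known algorithms, and it takes
$\Theta(\log(2+U/n)+\log\log n)$ batches of $n$ evaluations each.
\end{abstract}

\end{frontmatter}

\section{Introduction.}

The \emph{dock re-allocation problem} of Freund, Henderson, and Shmoys
\cite{FHS} asks how a limited number of docks should be moved among the stations
$N=\{1,\dots,n\}$ of a bike sharing system. Station $i$ receives $d(i)$ empty
docks and $b(i)$ docks holding a bike, at cost $c_i(d(i),b(i))$. Each function
$c_i:\Z_+^2\to\R$ is multimodular (see Section~\ref{sec:phase}). We write
$x=d+b$, and $y(X)=\sum_{i\in X}y(i)$ for a vector $y$. The current allocation
$(\bar d,\bar b)$ is feasible, and we put $\bar x=\bar d+\bar b$,
$B=\bar b(N)$, and $U=\bar x(N)\ge1$. For an integer $\gamma$ and integer vectors
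$\ell,u$, the problem is
\[
\begin{array}{l|ll}
\mbox{(DR)}&\mbox{Minimize}&\sum_{i\in N}c_i(d(i),b(i))\\
&\mbox{subject to}&x(N)=U,\quad b(N)\le B,\\
&&\|x-\bar x\|_1\le2\gamma,\\
&&\ell\le x\le u,\quad d,b\in\Z_+^n.
\end{array}
\]
An \emph{evaluation} returns the value of one $c_i$ at one point. Evaluations,
comparisons, and arithmetic operations (including integer division) take unit
time.

The algorithm in \cite{FHS} restricts the variables to multiples of a parameter
$\lambda$ and halves $\lambda$ in each \emph{scaling phase}. Shioura \cite{S24}
showed, for a reformulation DR$'$ of DR, that the dock vector of a scaled optimum
lies within $\ell_1$-distance $10n\lambda$ of that of an unscaled optimum. He
deduced that a phase takes $O(n^2\log n)$ time, and the whole problem
$O(n^2\log n\log(U/n))$ time. The fastest algorithm for DR known to us is a
different one \cite{S22}, with running time $O(n\log n\log(U/n)\log B)$.

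Our aim is to determine how cheap a scaling phase can be made, by a better
proximity theorem or by any other means. We therefore give the algorithm the
entire scaled problem for free and count only the further evaluations. These are
made in \emph{batches}: all points of a batch are chosen before any of its values
is returned.

\begin{theorem}\label{thm:main}
Suppose that the values of all $c_i$ at all points with even coordinates are
given. The number of further evaluations that a deterministic algorithm with $k$
batches needs to solve {\rm DR$'$} is, in the worst case,
\[
\Theta\bigl(n^{1+1/(2^k-1)}\bigr),
\]
where the implied constants do not depend on $k$.
\end{theorem}

Thus one, two, and three batches cost $\Theta(n^2)$, $\Theta(n^{4/3})$, and
$\Theta(n^{8/7})$ evaluations, and a phase with $O(n)$ evaluations needs
$\log_2\log_2n-O(1)$ batches. The case $k=1$ limits every possible proximity
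theorem. Any rule that uses the scaled problem to list candidates
$(i,d(i),b(i))$ covering an optimal solution must sometimes list $\Omega(n^2)$ of
them, although the proximity bound is linear.

The same arguments settle the complexity of the whole problem.

\begin{theorem}\label{thm:whole}
Consider deterministic algorithms for {\rm DR} with $n$ stations and at most $U$
docks.\\
{\rm (i)} {\rm DR} can be solved in $O(n\log(2+U/n))$ time. If $U\ge n$, then
$\Omega(n\log(2+U/n))$ evaluations are necessary.\\
{\rm (ii)} If $U\ge n$ and each batch has at most $n$ evaluations, then
$\Theta(\log(2+U/n)+\log\log n)$ batches are necessary and sufficient.
\end{theorem}

By (i), the time bound of \cite{S24} can be improved by a factor of order
$n\log n$, and by no more. The improvement over \cite{S22} is a factor
$\log n\log B$.

\begin{remark}\rm
The bound in Theorem~\ref{thm:whole}~(i) is classical for separable resource
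allocation with a single constraint \cite{FJ,Hoch}. Its lower half is a standard
bisection argument, and the new part is the algorithm. For DR without the
$\ell_1$-constraint, $O(n\log U)$ evaluations (arXiv version of \cite{FHS}) and
$O(n\log n\log(U/n))$ time \cite{S22} were known to suffice.

The exponent in Theorem~\ref{thm:main} and the term $\log\log n$ also govern
finding a maximum by parallel comparisons \cite{Val,HH}. Those lower bounds do
not apply here, because comparisons between known values are free. Our adversary
is in the spirit of pointer chasing \cite{NW}. We do not treat randomized
algorithms. Our lower bounds concern general multimodular costs, as in
\cite{S22,S24}, and not a particular model of demand.
\qed
\end{remark}

The lower bounds are proved in Section~\ref{sec:lower}, and the matching
algorithms are given in the Appendix.

\section{Scaling Phase for Problem DR}\label{sec:phase}

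We now make Theorem~\ref{thm:main} precise. A function $f:\Z_+^2\to\R$ is
\emph{multimodular} if, for all $\alpha,\beta\in\Z_+$,
\begin{equation}\label{eq:mm}
\begin{aligned}
f(\alpha+1,\beta+1)+f(\alpha,\beta)&\ge f(\alpha+1,\beta)+f(\alpha,\beta+1),\\
f(\alpha,\beta+2)+f(\alpha+1,\beta)&\ge f(\alpha,\beta+1)+f(\alpha+1,\beta+1),\\
f(\alpha+2,\beta)+f(\alpha,\beta+1)&\ge f(\alpha+1,\beta)+f(\alpha+1,\beta+1).
\end{aligned}
\end{equation}

The \emph{relaxed problem} is DR without the $\ell_1$-constraint. Among its
optimal solutions, take one whose dock vector $x^\bullet$ minimizes
$\|x^\bullet-\bar x\|_1$. If this distance is at most $2\gamma$, then DR is
solved. Otherwise put
\[
P=\{i\in N\mid x^\bullet(i)>\bar x(i)\},\qquad Q=N\setminus P,
\]
and let DR$'$ be DR with the additional constraints $x(i)\ge\bar x(i)$ $(i\in P)$
and $x(i)\le\bar x(i)$ $(i\in Q)$.

\begin{proposition}[{\cite[Section 6.2]{S22}; see \cite[Section 2]{S24}}]
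\label{prop:PQ}
If $\|x^\bullet-\bar x\|_1>2\gamma$, then every optimal solution of {\rm DR$'$}
is optimal for {\rm DR} and satisfies $x(P)=\bar x(P)+\gamma$ and
$x(Q)=\bar x(Q)-\gamma$.
\end{proposition}

A \emph{phase algorithm} is a deterministic algorithm that receives all
constraints of DR$'$, including $P$ and $Q$, and the values of every $c_i$ on
$2\Z_+^2$. It must output an optimal solution of DR$'$. Computation is free, so it
knows all optimal solutions of the problem scaled by any even $\lambda$. Let
$T_k(n)$ be the least worst-case number of evaluations of a phase algorithm that
uses at most $k$ batches.

\begin{theorem}\label{thm:phase}
There are absolute constants $C_1,C_2>0$ such that the following hold for all
$n\ge40$ and $k\ge1$.\\
{\rm (i)} $T_k(n)\ge C_1n^{1+1/(2^k-1)}$, even for instances in which $U\le n$
and {\rm DR} has a unique optimal solution.\\
{\rm (ii)} $T_k(n)\le C_2n^{1+1/(2^k-1)}$.
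\end{theorem}

The proofs use the following notation. An allocation is written
$z=(z_i)_{i\in N}$ with $z_i=(d(i),b(i))$. A \emph{box} is a product of two
intervals of $\Z_+$, possibly unbounded. The six \emph{directions} are, in cyclic
order,
\[
(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1).
\]
Every $v=(\alpha,\beta)\in\Z^2$ is uniquely a nonnegative integer combination of
at most two consecutive directions. Let $\mu(v,e)$ be the coefficient of the
direction $e$. The coefficients add up to the norm
\[
\|v\|=\max\{|\alpha|,|\beta|,|\alpha+\beta|\}
=\tfrac12(|\alpha|+|\beta|+|\alpha+\beta|).
\]

\begin{proposition}[{cf.~\cite{S22,Hajek}}]\label{prop:mm}
Let $f$ be multimodular.\\
{\rm (i)} Let $y,z\in\Z_+^2$, and let $s$ be an integer with
$1\le s\le\mu(z-y,e)$. Then $y+se$ and $z-se$ lie in every box containing $y$ and
$z$, and
\[
f(y)+f(z)\ge f(y+se)+f(z-se).
\]
{\rm (ii)} For a positive integer $\lambda$, triangulate $\R_+^2$ by the lines on
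which $\alpha$, $\beta$, or $\alpha+\beta$ is a multiple of $\lambda$. The
piecewise linear interpolation of $f$ on this triangulation is convex.
\end{proposition}

\noindent
The case $s=1$ of (i) is the exchange property in \cite{S22} (Proposition 2.4 of
the arXiv version). Summing it over the pairs $y+je$, $z-(s-1-j)e$ with
$0\le j<s$ gives the general case. Taking $s=\lambda$ gives convexity across each
edge of the triangulation, and hence (ii).

For a partition $\{P,Q\}$ of the stations, define linear maps by
\[
A_i(\alpha,\beta)=
\begin{cases}
(\alpha,\beta,-\alpha-\beta,0)&(i\in P),\\
(\alpha,\beta,0,-\alpha-\beta)&(i\in Q),
\end{cases}
\qquad Az=\sum_iA_iz_i.
\]
Note that $\|A_iv\|_1=2\|v\|$. Let $f(z)=\sum_if_i(z_i)$ with multimodular $f_i$,
and let $W$ be a product of boxes. We call $z\in W$ \emph{efficient} if it
minimizes $f$ over $\{z'\in W\mid Az'=Az\}$. The next lemma is proved in
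\ref{sec:cycle} by conformal decomposition, a standard tool for proximity (cf.\
\cite{HS}).

\begin{lemma}\label{lem:cycle}
Let $z,z'$ be efficient, with $\sum_i\|z_i-z'_i\|>\frac32\|Az-Az'\|_1$. Then there
is a nonzero $\delta=(\delta^d,\delta^b)\in\Z^n\times\Z^n$ such that $A\delta=0$,
the allocation $z'-\delta$ is efficient, and each of $\delta^d,\delta^b$ is zero
or a difference of two distinct unit vectors.
\end{lemma}

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem \ref{thm:phase} (i)}

We arrange the stations in levels $0,1,\dots,k$. Each cost is a known quadratic
function that may be lowered at one hidden point. The numbers of hidden points in
one level determine where the hidden points of the next level lie. This location
ranges over a two-dimensional grid, which is too large to be searched in advance.

Let $k\ge0$, and let $t_1,\dots,t_k\ge1$ and $m_k\ge4$ be integers. Put $s_k=1$
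and
\[
m_{j-1}=16t_jm_j,\qquad s_{j-1}=8t_js_j\qquad(j=k,\dots,1).
\]
Assume $n\ge10m_0$. For $l\ge j$, the number $m_ls_j/s_l=2^{j-l}m_j$ is an
integer. Define the even integers
\[
G_j=2\sum_{l=j}^k\frac{m_ls_j}{s_l}<4m_j,\qquad
B=G_0+\sum_{j=1}^kG_j(t_j-1).
\]
Since $\sum_jm_j\le\frac{16}{15}m_0$ and $G_jt_j<m_{j-1}/4$, we have
$B<\frac{64}{15}m_0$. Hence $2B+2\le10m_0\le n$.

\medskip\noindent\emph{Constraints.}
Level $j$ has $m_j$ stations, and $H$ denotes the union of the levels. One further
station, the depot, has $(\bar d,\bar b)=(B+2,B)$. All other stations initially
have no docks, so $U=2B+2\le n$. Put $\gamma=2B+1$ and $\ell=0$. Put $u(i)=U$ for
the depot and for $i\in H$, and $u(i)=0$ for the remaining stations. The initial
allocation is even, so the problem scaled by two is feasible.

\medskip\noindent\emph{Costs.}
Choose \emph{addresses} $q_j\in\{0,\dots,t_j-1\}^2$ for $1\le j\le k$. Put
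$v_0=(2,2)$, $h_k=(1,0)$, and
\[
v_j=8t_jv_{j-1}+2q_j,\qquad
h_{j-1}=G_j\bigl((t_j-1,t_j-1)-q_j\bigr)\qquad(1\le j\le k).
\]
Each $h_j$ is a nonnegative integer vector. Since
$\|h_{j-1}\|_1\le2G_jt_j<8m_jt_j$, we have
\begin{equation}\label{eq:half}
\|h_j\|_1\le m_j/2\qquad(0\le j\le k).
\end{equation}
In level $j$, choose $h_j(1)$ stations to have a \emph{dent} at $v_j+(1,0)$, and
$h_j(2)$ other stations to have a dent at $v_j+(0,1)$. Let $\eta_i$ be the
indicator function of the dent of station $i$, with $\eta_i=0$ if there is none.
With $\varphi(\alpha,\beta)=\alpha^2+\alpha\beta+\beta^2$ and $\Upsilon=3s_0n^2$,
a station $i$ of level $j$ has cost
\begin{equation}\label{eq:cost}
c_i(\alpha,\beta)=s_j\bigl(\varphi(\alpha,\beta)-\eta_i(\alpha,\beta)\bigr)
-\Upsilon(\alpha+2\beta).
\end{equation}
Stations outside $H$ have cost zero.

The function $\varphi$ satisfies each inequality in \eqref{eq:mm} with slack one,
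and each inequality involves four distinct points. Hence $c_i$ is multimodular.
Every $v_j$ is even, so every dent has an odd coordinate. Therefore the values on
$2\Z_+^2$ are the same for all choices of addresses and dented stations. Let
$\mathcal F$ be the family of instances given by all these choices. The next two
lemmas are proved in Sections \ref{sec:opt} and \ref{sec:adv}.

\begin{lemma}\label{lem:opt}
For each instance in $\mathcal F$, problem {\rm DR} has a unique optimal solution
$z^*$. For a station $i$ of level $j$, the point $z_i^*$ is its dent if it has
one, and $v_j$ otherwise. Moreover, $\|x^\bullet-\bar x\|_1>2\gamma$ and $P=H$.
\end{lemma}

In particular, all instances in $\mathcal F$ give the same input to a phase
algorithm.

\begin{lemma}\label{lem:adv}
Let $k\ge1$. A phase algorithm with $k$ batches that is correct on $\mathcal F$
makes more than $\min_{1\le j\le k}t_j^2m_j/2$ evaluations on some instance in
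$\mathcal F$.
\end{lemma}

We now choose the parameters. Given $n\ge40$ and $k\ge1$, let $\tau\ge0$ be the
largest multiple of $16$ with $40\tau^{2^k-1}\le n$.

Suppose that $\tau\ge16$. Then $\tau\ge n^{1/(2^k-1)}/80$. Put
\[
t_j=\tau^{2^{j-1}}/16,\qquad m_k=\bigl\lfloor n/(10\tau^{2^k-1})\bigr\rfloor\ge4.
\]
Then $n/20\le m_0\le n/10$ and $m_j=m_0\tau^{1-2^j}$. Consequently
$t_j^2m_j/2=m_0\tau/512$ for every $j\ge1$, and Lemma~\ref{lem:adv} gives the
claim.

Suppose that $\tau=0$. Then $n^{1/(2^k-1)}<640$, so a bound $\Omega(n)$ suffices.
Use the family with a single level of $m_0=\lfloor n/10\rfloor$ stations. Exactly
one of them has a dent, and by Lemma~\ref{lem:opt} the algorithm must identify it.
This takes $m_0-1$ evaluations in the worst case, with any number of batches.
\qed

\subsection{Proof of Lemma \ref{lem:opt}}\label{sec:opt}

Let $z_i^*$ $(i\in H)$ be as in the statement. With $q_0=(1,1)$ we have
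$v_l=2\sum_{j\le l}(s_j/s_l)q_j$. Hence $\sum_lm_lv_l=\sum_jG_jq_j$, and
\begin{equation}\label{eq:total}
\sum_{i\in H}z_i^*=\sum_{j=0}^k(G_jq_j+h_j)=(B+1,B).
\end{equation}

For an allocation of $U\le n$ docks, the first terms of \eqref{eq:cost} add up to
a number in $[-s_0n,s_0n^2]$. By the choice of $\Upsilon$, every optimal solution
of DR, or of the relaxed problem, maximizes $x(H)+b(H)$ over the respective
feasible set. The $\ell_1$-constraint says that $x(H)\le2B+1$. Thus an optimal
solution of DR has $\sum_{i\in H}z_i=(B+1,B)$ and leaves $(1,0)$ at the depot. An
optimal solution of the relaxed problem has $\sum_{i\in H}z_i=(B+2,B)$, and so it
violates the $\ell_1$-constraint.

Consider the open squares $\Pi_j=s_j\bigl(v_j+(0,\frac14)^2\bigr)$. Since
$2t_js_j=s_{j-1}/4$, we have
\[
\Pi_j=s_{j-1}v_{j-1}+s_j\bigl(2q_j+(0,\tfrac14)^2\bigr)\subseteq\Pi_{j-1}.
\]
Fix $\pi\in\Pi_k$. The function $s\varphi(y-\pi/s)-s\varphi(y)$ is affine in $y$,
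and its linear part does not depend on $s$. Hence, when $\sum_{i\in H}z_i$ is
fixed, the objective differs by a constant from
\begin{equation}\label{eq:shift}
\sum_{j=0}^k\ \sum_{i\text{ in level }j}
s_j\bigl(\varphi(z_i-\pi/s_j)-\eta_i(z_i)\bigr).
\end{equation}

We show that $z_i^*$ is the unique minimizer of its term in \eqref{eq:shift}.
Write $\pi/s_j=v_j+\theta$ with $\theta\in(0,\frac14)^2$. The function
$\sqrt\varphi$ is a norm. It is at least $1$ on nonzero integer vectors, and it is
less than $1/2$ at $\theta$. Thus $v_j$ is the unique integer minimizer of
$\varphi(y-v_j-\theta)$, which settles the stations without a dent. At a dent
$v_j+(1,0)$, the expression in parentheses in \eqref{eq:shift} equals
\[
\varphi((1,0)-\theta)-1=\varphi(\theta)-2\theta(1)-\theta(2)<\varphi(\theta),
\]
so the dent is the unique minimizer. A dent at $v_j+(0,1)$ is symmetric. Together
with \eqref{eq:total}, this shows that $z^*$ is the unique optimal solution of DR.

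Finally, let $z^\bullet$ be optimal for the relaxed problem. Apply
Lemma~\ref{lem:cycle} to the restrictions of $z^\bullet$ and $z^*$ to $H$, with
all stations in one class of the partition and all boxes equal to $\Z_+^2$. Both
restrictions are efficient, and $\|Az^\bullet-Az^*\|_1=2$. The uniqueness of $z^*$
gives $\|z_i^\bullet-z_i^*\|\le3$. Since $x^*(i)\ge4$, we get $x^\bullet(i)>0$ for
all $i\in H$. Hence $P=H$.
\qed

\subsection{Proof of Lemma \ref{lem:adv}}\label{sec:adv}

Let $T=\min_jt_j^2m_j/2$, and suppose that the algorithm makes at most $T$
evaluations on $\mathcal F$. By stopping it if necessary, we may assume that it
makes at most $T$ evaluations whatever answers it receives.

For $j=1,\dots,k$, an adversary reads batch $j$ and then fixes the address $q_j$
and the dents of level $j-1$. At that moment $v_{j-1}$ is already fixed, so each
candidate for $q_j$ determines the two points $v_j+(1,0)$ and $v_j+(0,1)$.
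Different candidates give disjoint pairs of points. Call a station of level $j$
\emph{exposed} for a candidate if one of the batches $1,\dots,j$ evaluates it at
one of these two points. Among the $t_j^2$ candidates, one has at most
$T/t_j^2\le m_j/2$ exposed stations. The adversary takes it as $q_j$.

This determines $h_{j-1}$. The adversary puts the dents of level $j-1$ at stations
that were not exposed when $q_{j-1}$ was chosen, or at arbitrary stations if
$j=1$. There are enough such stations by \eqref{eq:half}. It then answers batch
$j$ using the dents placed so far.

No dent of level $l$ lies at a point at which its station was evaluated in batches
$1,\dots,l$, and all later answers take that dent into account. So placing a dent
never contradicts an earlier answer. After batch $k$, at least $m_k/2\ge2$
stations of level $k$ are not exposed, and any of them can receive the single dent
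of that level. We obtain two instances in $\mathcal F$ that agree with all
answers. By Lemma~\ref{lem:opt}, their unique optimal solutions differ, even in
the dock vector. The algorithm is wrong on one of them.
\qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:whole}}

For (i), let $L=\lfloor U/n\rfloor$, $\bar d(i)=0$, and
$\bar b(i)=\ell(i)=u(i)=L$ for all $i$. Let $c_i(\alpha,\beta)=2^{g_i(\beta)}$,
where $g_i$ is integer-valued, strictly decreasing up to a point of
$\{0,\dots,L\}$, and strictly increasing afterwards. Then $2^{g_i}$ is convex, so
$c_i$ is multimodular. Solving DR means finding the minimizers of all $g_i$.

An adversary puts $g_i(\beta)=\beta$ for $\beta>L$ and keeps an interval on which
$g_i$ is still undefined, initially $\{0,\dots,L\}$. When a point of the interval
is evaluated, it keeps the longer side. The point and the other side receive
values below all earlier ones, decreasing toward the side kept. The minimizer is
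undetermined while the interval has two points, so each station needs
$\lfloor\log_2(L+1)\rfloor$ evaluations.

For (ii), suppose that $k$ batches suffice. Part (i) gives
$k=\Omega(\log(2+U/n))$. Theorem~\ref{thm:phase}~(i) gives
$k\ge C_1n^{1/(2^k-1)}$, and hence $k=\Omega(\log\log n)$.
\qed

\appendix

\section{Algorithm}

We prove Theorem~\ref{thm:phase}~(ii) and the upper bounds in
Theorem~\ref{thm:whole}. The phase in \cite{S24} allows every station to move by
$O(n)$. We compute a separate radius for each station, so that the \emph{sum} of
the radii is small. We use three published results.
\begin{description}
\item[(F1)] Given $m$ items from a totally ordered set, with positive weights, the
longest initial segment of their sorted order within a given total weight can be
found in $O(m)$ time, by repeated median finding \cite{BFPRT}.
\item[(F2)] Given random access to $m$ sorted lists, the $K$ smallest entries of
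their union can be found in $O(m+K)$ time \cite{FJ}.
\item[(F3)] Consider a feasible linear program whose nonnegative variables are
partitioned into groups, each summing to one, and which has a fixed number of
further equations. An optimal dual solution can be found in time linear in the
number of variables (Zemel \cite{Zemel}, based on Megiddo \cite{Meg}).
\end{description}

\subsection{Standard Form}

Add to $Q$ a station with cost zero and exactly $B$ docks, which holds the unused
bikes. From now on $n$ counts this station too, and there are at most $2U$ docks.
By Proposition~\ref{prop:PQ}, we may replace the constraints of DR$'$ by an
equation $Az=a$ with known $a$ and conditions $x(i)\in I_i$ with known intervals
$I_i$. The relaxed problem has the same form with $P=\emptyset$. In both cases put
\[
f_i(\alpha,\beta)=\eps^{-1}\operatorname{dist}(\alpha+\beta,I_i)
+c_i(\alpha,\beta)+\eps|\alpha+\beta-\bar x(i)|+\eps^2\,i(\alpha+n\beta).
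\]
Values are stored as four coefficients and compared lexicographically, that is, as
for all sufficiently small $\eps>0$. Each of the four terms is multimodular.
Consider the problem
\[
\mbox{(S)}\qquad\mbox{Minimize }f(z)=\sum_if_i(z_i)\quad
\mbox{subject to }Az=a,\ z_i\in\Z_+^2\ (i\in N).
\]
Solving (S) for the relaxed problem gives $x^\bullet$, and solving it once more,
if necessary, gives an optimal solution of DR$'$. It therefore suffices to treat
(S).

Problem (S) has a unique optimal solution $z^*$. Otherwise Lemma~\ref{lem:cycle}
gives two optimal solutions that differ by a vector $\delta$ as described there.
Their coefficients of $\eps^2$ differ by
$\sum_ii\delta^d(i)+n\sum_ii\delta^b(i)$. The two sums are integers of absolute
value less than $n$ and are not both zero. So the difference is nonzero, a
contradiction.

\subsection{Windows and Their Refinement}

A \emph{window system} consists of centers $y_i\in\Z_+^2$ and integer radii $r_i$
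with $\|z_i^*-y_i\|\le r_i$. Its \emph{size} is $\sum_ir_i$.

A \emph{grid system} consists of positive integers $\lambda_i$ and boxes
$W_i\ni z_i^*$ whose corners lie in $\lambda_i\Z_+^2$. We put
\[
Y_i=W_i\cap\lambda_i\Z^2,\qquad E=\sum_i(\lambda_i-1).
\]
A station with $\lambda_i=1$ contributes nothing to $E$. The next two lemmas,
proved in \ref{sec:center} and \ref{sec:radii}, turn a grid system into a window
system.

\begin{lemma}\label{lem:center}
Suppose that all $W_i$ are bounded. From the values of the $f_i$ on the $Y_i$, one
can compute points $y_i\in Y_i$ with $\sum_i\|z_i^*-y_i\|\le11E+15$.
\end{lemma}

\begin{lemma}\label{lem:radii}
Let points $y_i\in Y_i$ and a number $\rho\ge\sum_i\|z_i^*-y_i\|$ be given. From
the values of the $f_i$ on the $Y_i$, one can compute a window system with centers
$y_i$ and size at most $12\rho+14E$.
\end{lemma}

The proofs also show that both computations take time linear in the number of
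stations when all $|Y_i|$ are bounded by a constant. An initial window system is
supplied by the following lemma, proved in \ref{sec:init}.

\begin{lemma}\label{lem:init}
A window system of size at most $52U$ can be found in $O(n)$ time. It can also be
found with $O(\log^*n)$ batches of $O(n)$ evaluations each.
\end{lemma}

Given a window system of size $R$ and a positive integer $t$, the procedure
{\sc Refine}$(t)$ is as follows.
\begin{description}
\item[Step 1] Fix $z_i^*=y_i$ for each station with $r_i=0$. Delete these stations
and adjust $a$, leaving the other functions $f_i$ unchanged.
\item[Step 2] For the other stations, put $\lambda_i=\lceil r_i/t\rceil$. Let
$W_i$ be the smallest box with corners in $\lambda_i\Z_+^2$ that contains
$\{v\in\Z_+^2\mid\|v-y_i\|\le r_i\}$. Evaluate each $f_i$ on $Y_i$, all in one
batch.
\item[Step 3] Compute a new window system by Lemmas \ref{lem:center} and
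\ref{lem:radii}.
\end{description}
Each side of $Y_i$ has at most $2r_i/\lambda_i+3\le5\min\{r_i,t\}$ points, and
$E\le R/t$. Hence the batch has at most $25tR$ evaluations, and the new size $R'$
satisfies
\begin{equation}\label{eq:rec}
R'\le146E+180\le146R/t+180.
\end{equation}

\begin{lemma}\label{lem:batch}
Let $R\ge4$ and $k\ge1$. Given a window system of size at most $R$, one can find
$z^*$ with $k$ batches and $O(R^{1+1/(2^k-1)})$ evaluations in total, where the
constant is absolute.
\end{lemma}

\begin{proof}
Put $\tau=R^{1/(2^k-1)}$. We may assume $k\le\lceil\log_2\log_2R\rceil+1$, since
this value already gives $\tau\le2$. For $j=1,\dots,k-1$, call
{\sc Refine}$(\lceil584\,\tau^{2^{j-1}}\rceil)$. By \eqref{eq:rec} and induction,
the size after $j$ calls satisfies
\[
R_j\le4^{-j}R\tau^{1-2^j}+240.
\]
Batch $j$ therefore has $O(4^{-j}R\tau+\tau^{2^{j-1}})$ evaluations. Since
$\tau^{2^{k-1}}=\sqrt{R\tau}$, these numbers add up to
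$O(R\tau+k\sqrt{R\tau})=O(R\tau)$. In the last batch, evaluate all points of all
windows of positive radius. This determines $z^*$, and it takes
$O(R_{k-1}^2)=O(R\tau)$ evaluations because $R_{k-1}\le\sqrt{R\tau}+240$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\noindent[Proof of Theorem \ref{thm:phase} (ii)]\quad
Apply Lemmas \ref{lem:center} and \ref{lem:radii} with $\lambda_i=2$ and
$W_i=\{0,\dots,2U\}^2$. This uses only the given values and yields a window system
of size at most $146n+180$. Now apply Lemma~\ref{lem:batch}.

\medskip\noindent[Proof of Theorem \ref{thm:whole} (i)]\quad
Start from Lemma~\ref{lem:init} and call {\sc Refine}$(292)$ repeatedly. By
\eqref{eq:rec}, the size after $j$ calls is at most $52U/2^j+360$. This number
also bounds how many stations survive Step 1 of the next call. All grids have
bounded cardinality, so $\lceil\log_2(52U)\rceil$ calls take time
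\[
O\Bigl(\sum_{j=0}^{\lceil\log_2(52U)\rceil}\min\{n,\ 52U/2^j+360\}\Bigr)
=O(n\log(2+U/n)).
\]
The size is then at most $361$, and enumeration finds $z^*$ in constant time.

\medskip\noindent[Proof of Theorem \ref{thm:whole} (ii)]\quad
Use the second part of Lemma~\ref{lem:init}. Then $O(\log(2+U/n))$ calls of
{\sc Refine}$(292)$ reduce the size to $O(n)$. By Lemma~\ref{lem:batch},
$O(\log\log n)$ further batches with $O(n)$ evaluations find $z^*$. Every batch
used has $O(n)$ evaluations, and can be split into $O(1)$ batches of the permitted
size.
\qed

\begin{remark}\rm
Suppose that each $c_i$ is a function of $d(i)$ plus a function of $b(i)$. Then
its values on a window are determined by one row and one column, so a phase takes
a single batch of $O(n)$ evaluations. The trade-off in Theorem~\ref{thm:main} is
thus caused by the interaction of the two variables within a station.
\qed
\end{remark}

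\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:cycle}}\label{sec:cycle}

For a direction $e$, the vector $A_ie$ has one entry $-1$, one entry $+1$, and two
zeros. Regard it as an arc on four nodes, from the position of $-1$ to that of
$+1$. Form a multigraph with $\mu(z_i'-z_i,e)$ copies of this arc for each $i$ and
$e$. It has $\sum_i\|z_i'-z_i\|$ arcs, and its vector of in-degrees minus
out-degrees is $Az'-Az$.

If the multigraph were acyclic, it would decompose into $\frac12\|Az'-Az\|_1$
paths with at most three arcs each, contrary to the hypothesis. So it has a simple
directed cycle. Any two arcs of one station come from equal or consecutive
directions, and hence share their head or their tail. Thus the cycle uses at most
one arc of each station.

Let $\delta_i$ be the direction used at station $i$, or zero if there is none.
Then $A\delta=0$. The cycle visits each of the first two nodes at most once, so
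$\delta^d$ and $\delta^b$ have the stated form. By
Proposition~\ref{prop:mm}~(i), the allocations $z+\delta$ and $z'-\delta$ lie in
$W$, and
\[
f(z)+f(z')\ge f(z+\delta)+f(z'-\delta).
\]
Since $f(z+\delta)\ge f(z)$, the allocation $z'-\delta$ is efficient.
\qed

\subsection{Proof of Lemma \ref{lem:center}}\label{sec:center}

Consider the linear program
\[
\mbox{Minimize }\sum_i\sum_{y\in Y_i}f_i(y)w_{iy}\quad\mbox{subject to }
\sum_i\sum_{y\in Y_i}w_{iy}A_iy=a,\quad\sum_{y\in Y_i}w_{iy}=1\ \ (\forall i),
\quad w\ge0.
\]
It is feasible because $z_i^*\in\operatorname{conv}Y_i$. For $j=-1,0,1,2$ in turn,
take the coefficient of $\eps^j$ as the objective. Use (F3) to find optimal
multipliers $p_j\in\R^4$ for the four linking equations, and keep in each group
only the variables of minimum reduced cost. By complementary slackness, the
program remains feasible.

Let $p=\sum_j\eps^jp_j$ and $\tilde f_i(y)=f_i(y)-p^\top A_iy$. The points of
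$Y_i$ that remain form the set $M_i$ of minimizers of $\tilde f_i$ on $Y_i$. By
feasibility, there are points $\bar y_i\in\operatorname{conv}M_i$ with
$A\bar y=a$.

By Proposition~\ref{prop:mm}~(ii), the interpolation of $\tilde f_i$ on
$\operatorname{conv}Y_i$ with mesh $\lambda_i$ is convex. Its set of minimizers is
therefore convex, and it is a union of faces of the triangulation. This has two
consequences. First, $\bar y_i$ is within distance $\lambda_i$ of a point of
$M_i$. Second, if $|M_i|\ge2$, then $M_i$ contains two points $y$ and
$y+\lambda_ie$ for some direction $e$. In that case the coefficients of $\eps^2$
give
\[
p_2^\top A_ie=i\,(e(1)+n\,e(2)).
\]
The vector $A_ie$ determines $e$, and $e(1)+ne(2)\ne0$ since $n\ge2$. So $A_ie$
determines $i$. There are five possible vectors $A_ie$ up to sign, and hence at
most five stations have $|M_i|\ge2$.

By enumeration over these stations, choose $y_i\in M_i$ minimizing $\|Ay-a\|_1$.
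If all $|Y_i|$ are bounded, the whole computation takes linear time. The meshes of
these stations add up to at most $E+5$. The first consequence above therefore
gives
\[
\|Ay-a\|_1\le2E+10.
\]

For the analysis, let $z_i$ be a minimizer of $\tilde f_i$ on $W_i$ that is
nearest to $y_i$. If $\mu(z_i-y_i,e)\ge\lambda_i$ for some $e$, then
$y_i+\lambda_ie\in Y_i$, and Proposition~\ref{prop:mm}~(i) shows that
$z_i-\lambda_ie$ is a nearer minimizer. Hence $\|z_i-y_i\|\le2(\lambda_i-1)$, and
so $\|Az-a\|_1\le6E+10$.

Both $z$ and $z^*$ are efficient in $\prod_iW_i$. Lemma~\ref{lem:cycle} and the
uniqueness of $z^*$ give $\sum_i\|z_i-z_i^*\|\le9E+15$. Adding
$\sum_i\|z_i-y_i\|\le2E$ proves the lemma.
\qed

\subsection{Proof of Lemma \ref{lem:radii}}\label{sec:radii}

Fix $S\in\{P,Q\}$ and a direction $e$. A \emph{step} is a pair $(i,j)$ with
$i\in S$, $j\ge1$, and $y_i+j\lambda_ie\in W_i$. It has weight $\lambda_i$ and
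slope
\[
\sigma(i,j)=\bigl(f_i(y_i+j\lambda_ie)-f_i(y_i+(j-1)\lambda_ie)\bigr)/\lambda_i.
\]
The slope is nondecreasing in $j$ by Proposition~\ref{prop:mm}. Order the steps
lexicographically by $(\sigma(i,j),j,i)$. Let $L(S,e)$ be the longest initial
segment of weight at most $\rho+E$.

We claim that $(i,j)\in L(S,e)$ whenever $i\in S$ and
$\lambda_i\le j\lambda_i\le\mu(z_i^*-y_i,e)$. Such a pair is a step by
Proposition~\ref{prop:mm}~(i). Put $\Delta_l=\|z_l^*-y_l\|$. It suffices to show
that every step $(l,j')$ not later than $(i,j)$ satisfies
\begin{equation}\label{eq:early}
(j'-1)\lambda_l<\Delta_l,
\end{equation}
because the steps satisfying \eqref{eq:early} have total weight at most
$\sum_l(\Delta_l+\lambda_l-1)\le\rho+E$.

If $l=i$, then $j'\le j$ and \eqref{eq:early} holds. Let $l\ne i$, and suppose
that \eqref{eq:early} fails. For every integer $s>\Delta_l$ we have
$\mu(y_l+se-z_l^*,e)\ge1$. Apply the one-unit case of
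Proposition~\ref{prop:mm}~(i) to $z_l^*$ and $y_l+se$, and average over
$(j'-1)\lambda_l<s\le j'\lambda_l$. This gives
\[
f_l(z_l^*+e)-f_l(z_l^*)\le\sigma(l,j').
\]
In the same way, the pairs $y_i+se$, $z_i^*$ with
$(j-1)\lambda_i\le s<j\lambda_i$ give
\[
\sigma(i,j)\le f_i(z_i^*)-f_i(z_i^*-e).
\]
We have $\sigma(l,j')\le\sigma(i,j)$ and $A_l=A_i$. So replacing $z_i^*,z_l^*$ by
$z_i^*-e,z_l^*+e$ yields a second optimal solution of (S). This contradiction
proves the claim.

Let $r_i$ be $2(\lambda_i-1)$ plus the total weight of the steps of station $i$ in
all segments $L(S,e)$. At most two of the numbers $\mu(z_i^*-y_i,e)$ are nonzero,
so the claim gives $\Delta_i\le r_i$. There are twelve segments, and hence
\[
\sum_ir_i\le12(\rho+E)+2E.
\]
If all $|Y_i|$ are bounded, then (F1) finds the segments in linear time.
\qed

\subsection{Proof of Lemma \ref{lem:init}}\label{sec:init}

Apply Lemma~\ref{lem:radii} with $y_i=0$, $W_i=\Z_+^2$,
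$\lambda_i=\lceil2U/n\rceil$, and $\rho=2U$. Then $E\le2U$, so the size is at most
$52U$. Only the directions $(1,0)$ and $(0,1)$ have steps. All steps have the same
weight, and each segment $L(S,e)$ has at most $K=2n$ of them. It thus suffices to
find the $K$ smallest entries in the union of at most $n$ infinite sorted lists,
where reading an entry costs two evaluations. Only the first $K$ entries of each
list can qualify, so (F2) does this in $O(n)$ time.

To do it in few batches, declare all lists open and repeat the following. If $m$
lists are open, put $s=\lceil K/m\rceil$ and read the positions
$1,2,4,\dots,2^s$ of each open list. These are $O(n)$ entries. Give position $1$
mass $1$, and position $2^j$ mass $2^{j-1}$ for $j\ge1$. Sort the entries just
read, and take the longest initial segment of mass at most $K$. The mass up to an
entry is at most its rank in the union of all lists. So an entry just read that
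lies outside the segment is not among the $K$ smallest.

Let $w_i$ be the mass of list $i$ in the segment. If $w_i<2^s$, then only the
first $2w_i$ entries of list $i$ can be among the $K$ smallest. Read these
entries, at most $2K$ in total, in one more batch, and close these lists. At most
$K/2^s$ lists stay open. Thus the ratio $K/m$ grows to at least $2^{K/m}$ in each
repetition, and all lists are closed after $O(\log^*n)$ repetitions. By then the
$K$ smallest entries have all been read.
\qed

\end{document}
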